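# Guaranteed Strength of Instrumental Variables for Closed-Loop State-Space Identification under Unknown Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies how far an unknown controller can weaken the instrumental variables of the matrix-variate Sign-Perturbed Sums (MIV-SPS) method. The instruments that remain informative under every causal controller are characterized, and their best possible worst-case strength is bounded from both sides. For a delay line with $d_x$ states and bounded closed-loop gain, the minimax strength with $s$ more instruments than regressors is $\exp(-\Theta(d_x/(s+1)+\sqrt{d_x}))$, up to a factor $\sqrt{\log d_x}$ in the exponent for intermediate $s$. The impossibility result covers nonlinear and noncausal instruments. The guarantee is achieved by delayed references and extends to all controllable multi-input plants. It yields a finite sample bound on the size of exact confidence regions under arbitrary causal feedback of bounded energy. Finally, an explicit LQR loop is given in which the simulated instruments proposed for MIV-SPS lose rank.

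*Keywords:* closed-loop identification, instrumental variables, weak instruments, minimax bounds, Toeplitz matrices

## 1. Introduction

Models of dynamical systems often have to be estimated while a controller is running. *Instrumental variable* (IV) methods deal with the resulting dependence by correlating the data with signals built from an external reference. They succeed only if these signals are also correlated with the regressors, and that depends on the controller.

The Sign-Perturbed Sums (SPS) method [1] provides *exact, distribution-free* confidence regions. It was combined with instruments in [2], and Szentpéteri and Csáji [3] extended it to closed-loop state-space models under the name MIV-SPS. The coverage of MIV-SPS is unaffected by feedback. Its consistency, however, is proved by *assuming* that the instrument-regressor correlation matrix has an invertible limit [3, A5]. The finite sample size bounds for SPS in [4, 5] concern exogenous regressors.

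In classical IV theory, this rank condition is known to hold *generically* and to fail in special examples [6]. Closed-loop variants, including delayed references as instruments, are treated in [7, 8, 9]. The closest work to ours is that of Al-Tawaha, Jin and Aljanaideh [10] on finite impulse response models. They observe that causality makes the correlation matrix of delayed inputs and references triangular, hence invertible. Its smallest singular value enters their error bound as a parameter, which they estimate under a small-gain condition. For nonlinear controllers they also assume that the empirical correlations concentrate.

We ask *how strong an instrument can be guaranteed to be if it is chosen without knowing the controller*. The paper contributes the following.

1. All instruments that satisfy the rank condition under *every* causal controller are characterized.
2. An explicit lower bound on the strength of delayed references is proved, with no small-gain condition.
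3. This bound is shown to be nearly optimal among *all* instruments. With as many instruments as regressors, as in [3], exponential weakness is unavoidable in the worst case. Adding $s$ instruments divides the exponent by $s+1$, down to a floor of order $\sqrt{d_x}$.
4. A finite sample bound on the MIV-SPS region is derived for nonlinear, time-varying and adaptive controllers, with no rank or concentration assumption.

Exponential hardness caused by the plant was studied in [11]. In our worst cases the regressors are well excited, and the loss comes from the instruments. On the analytic side, it is known that zeros of the symbol in the unit disc produce small singular values of square Toeplitz matrices [12], and the extremal square case was studied in [13]. The floor is related to estimates for analytic functions on short arcs [14].

Sections 2 and 3 fix the setting and define strength. Section 4 gives the characterization, Section 5 the quantitative results, and Section 6 the LQR example. Section 7 concludes, and the proofs are in the appendices.

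## 2. Problem Setting

### 2.1. Closed-Loop State-Space Model

For $k\in\mathbb Z$, consider
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad u_k=f_k+r_k,\tag{1}$$
where $x_k\in\mathbb R^{d_x}$, $u_k\in\mathbb R^{d_u}$, $f_k$ is the feedback and $r_k$ is the observed reference. An invertible gain in front of $r_k$ can be removed by rescaling the input. Let $\varphi_k\doteq(x_k^{\rm T},u_k^{\rm T})^{\rm T}$, $d\doteq d_x+d_u$ and $\Theta^*\doteq[A\;B]^{\rm T}$. Stacking the times $0,\dots,n-1$ as rows gives $Y=\Phi\Theta^*+W$.

Throughout, $C$ and $c$ are positive absolute constants. For a power series $g$, $\|g\|_2$ is the Euclidean norm of its coefficients, $\|g\|_\infty$ is its supremum on the unit disc, and $[g]_N$ is its part of degree at most $N$.

### 2.2. Core Assumptions

**A1.** *The noises $\{w_k\}$ are independent, symmetric about zero and have bounded second moments. The references $\{r_k\}$ are i.i.d. standard normal and independent of the noises.*

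**A2.** *The vectors $x_k$ and $f_k$ are measurable with respect to $\mathcal F_{k-1}\doteq\sigma(r_j,w_j:j<k)$.*

**A3.** *The pair $(A,B)$ is controllable and $B$ has full column rank.*

Assumption A2 is just causality. The plant need not be stable.

### 2.3. Delay-Line Formulation

By Brunovský's theorem [15], there are a gain $F_0$, a basis $\gamma_1,\dots,\gamma_{d_u}$ of $\mathbb R^{d_u}$ and integers $\kappa_i\ge1$ summing to $d_x$ with the following property. In suitable state coordinates, $(A+BF_0,B)$ is a bank of delay lines, the $i$th having length $\kappa_i$ and input $\gamma_i^{\rm T}v_k$, where $v_k\doteq u_k-F_0x_k$.

Let $\nu\doteq\max_i\kappa_i\le d_x$ be the controllability index. For $0\le j\le\nu$, let the columns of $H_j$ be an orthonormal basis of $\mathcal H_j\doteq\operatorname{span}\{\gamma_i:\kappa_i\ge j\}$. Then, for an invertible matrix $J$ that depends only on the plant,
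$$J\varphi_k=\big(H_j^{\rm T}v_{k-j}\big)_{j=0}^{\nu}+\eta_k,\tag{2}$$
where $\eta_k$ is a fixed linear function of $w_{k-1},\dots,w_{k-\nu}$.

By *the delay line* we mean the single-input plant in which $A$ is the lower shift matrix and $B$ is the first unit vector. In that case $F_0=0$, $\nu=d_x$, and $J$ is a permutation.

## 3. Instrumental Variables and MIV-SPS

### 3.1. Confidence Regions

An *instrument* is a process $\psi_k\in\mathbb R^\ell$, $\ell\ge d$, obtained by applying a fixed square integrable function to $(r_{k+j})_{j\in\mathbb Z}$, with $P\doteq\mathbb E[\psi_0\psi_0^{\rm T}]\succ0$. It may be nonlinear and noncausal. Let $\Psi$ have rows $\psi_0^{\rm T},\dots,\psi_{n-1}^{\rm T}$, and put $P_n\doteq\Psi^{\rm T}\Psi/n$ and $V_n\doteq\Psi^{\rm T}\Phi/n$.

Given integers $m>q>0$, MIV-SPS evaluates
$$S_i(\Theta)\doteq\tfrac1nP_n^{-1/2}\Psi^{\rm T}\Lambda_i(Y-\Phi\Theta),\qquad 0\le i<m.$$
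Here $\Lambda_0=I$, the other $\Lambda_i$ are diagonal matrices of independent random signs, and a pseudoinverse is used if needed. The region $\Upsilon_n$ contains $\Theta$ unless $\|S_0(\Theta)\|_{\rm F}$ is among the $q$ largest of the $m$ norms, with ties broken at random. In [3] one has $\ell=d$, but the definition makes sense for every $\ell$.

### 3.2. Strength and Gain

A loop is *stationary* if the noises are i.i.d. and $\varphi_k$ is a fixed square integrable function of $(r_{k-j},w_{k-j})_{j\ge0}$. By the ergodic theorem, $P_n\to P$ and $V_n\to V\doteq\mathbb E[\psi_0\varphi_0^{\rm T}]$ almost surely.

Let $\mathcal L\subset L^2$ be the span of the components of $\psi_0$, and let $\Pi$ be the orthogonal projection onto it. The *strength* of the instrument in the loop is
$$\sigma\doteq\sigma_{\min}(P^{-1/2}V)=\min_{\|\theta\|=1}\|\Pi(\theta^{\rm T}\varphi_0)\|_{L^2}.$$

For $\ell=d$, assumption A5 of [3] says that $\sigma>0$. Strength also governs the outer ellipsoid of [3]. Whenever that ellipsoid covers $\Theta^*$, its longest semi-axis is at least $\|S_0(\Theta^*)\|_{\rm F}/\sigma_{\min}(P_n^{-1/2}V_n)$. For standard normal noises, $n\|S_0(\Theta^*)\|_{\rm F}^2$ is chi-square with $dd_x$ degrees of freedom. Asymptotically, therefore, $\sigma^{-2}$ multiplies the sample size needed for a given accuracy.

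The *response* of a stationary loop is $T(z)\doteq\sum_{j\ge0}T_jz^j$, where $T_j\doteq\mathbb E[v_0r_{-j}^{\rm T}]$. Causality gives $T_0=I$. The loop has *gain at most $M$* if
$$\sum_{j\ge0}\|T_j\|_{\rm F}^2\le d_uM^2.\tag{3}$$
By Bessel's inequality, the power bound $\mathbb E\|v_0\|^2\le d_uM^2$ suffices for (3).

## 4. Feedback-Proof Instruments

### 4.1. Intuitive Idea

By (2), every regressor direction is a combination of recent inputs, up to noise. The most recent of these contains a reference to which the controller has not yet reacted. An instrument that isolates this reference cannot be cancelled, whereas the controller can exploit any dependence on older references.

Such an instrument can still be weak. For one input, a zero $z_0$ of $T$ in the unit disc creates a singular value of order $|z_0|^\nu$. Each additional instrument can compensate for one zero, and Jensen's formula allows at most $s$ zeros of modulus below $M^{-1/(s+1)}$. This explains the exponent $\nu/(s+1)$ in Section 5.

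### 4.2. Formal Characterization

We call an instrument *feedback-proof* for a plant if $\sigma>0$ in every stationary loop around that plant.

**Theorem 1.** *Assuming A1–A3, an instrument is feedback-proof if and only if, for every $0\le j\le\nu$ and every nonzero $h\in\mathcal H_j$, some $\xi\in\mathcal L$ satisfies*
$$\mathbb E[\xi\mid r_i:i<-j]=0\qquad\text{and}\qquad\mathbb E[\xi\,h^{\rm T}r_{-j}]\ne0.\tag{4}$$

The proof is in Appendix A. In particular, $\psi_k=(H_j^{\rm T}r_{k-j})_{j=0}^\nu$ is feedback-proof and has exactly $d$ components.

For causal linear instruments, the first condition says that $\xi$ is a combination of $r_0,\dots,r_{-j}$. By the second, the coefficients of $r_{-j}$ in such combinations span at least $\dim\mathcal H_j$ dimensions. Hence $\mathcal L$ contains $d$ independent combinations of $r_0,\dots,r_{-\nu}$. It follows that simulating an auxiliary model, as in [3], never gives a feedback-proof instrument if that model has an infinite impulse response.

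## 5. Theoretical Guarantees

### 5.1. Strength of Delayed References

For an integer $s\ge0$, consider
$$\psi_k\doteq(r_k^{\rm T},r_{k-1}^{\rm T},\dots,r_{k-\nu-s}^{\rm T})^{\rm T}.\tag{5}$$
Building such an instrument requires only an upper bound on $\nu$. For $M\ge2$, put $L\doteq d_u\log M$ and
$$\Gamma\doteq\frac{2\nu L}{s+1}+16\sqrt{\nu L\log\Big(2+\frac{\nu}{s+1}\Big)}+6L.$$

**Theorem 2.** *Assuming A1–A3, the instrument (5) has strength $\sigma\ge e^{-\Gamma}/\|J\|$ in every stationary loop of gain at most $M$. For fixed $s$ and $L$, the exponent $\Gamma$ may be replaced by $\nu L/(s+1)+O(\sqrt\nu)$.*

The proof is in Appendix B. It rests on an inequality for rectangular block Toeplitz matrices, whose square case also bounds the strength parameter of [10].

### 5.2. Limits of Arbitrary Instruments

On the delay line, every bounded analytic function $T$ on the unit disc with real coefficients and $T(0)=1$ is the response of a linear time-invariant dynamic state feedback, namely
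$$f_k=\sum_{j\ge1}T_j(x_{k-j+1,1}-f_{k-j})=\sum_{j\ge1}T_j(r_{k-j}+w_{k-j,1}).\tag{6}$$
With i.i.d. noises, this loop is stationary and has gain at most $\|T\|_\infty$.

**Theorem 3.** *Consider the delay line under A1 with i.i.d. noises, and any instrument with $\ell=d+s$ components.*

*(a) There is a feedback (6) with $\|T\|_\infty\le2$ for which*
$$\sigma\le C\exp\Big(-c\Big(\frac{d_x}{s+1}+\sqrt{d_x}\Big)\Big).$$
*Moreover, a single such feedback gives $\sigma\le6\sqrt d\,e^{-\sqrt{d_x}}$ for all instruments simultaneously.*

*(b) If the instrument is feedback-proof and $M\ge2$, the feedback with*
$$T(z)=\frac{1-Mz^{s+1}}{1-z^{s+1}/M}$$
*has gain $M$ and gives $\sigma\le\frac43M^{2-d/(s+1)}$.*

The proof is in Appendix C. The second claim of (a) shows that even knowledge of the controller does not remove the $\sqrt{d_x}$ term.

The data in these loops are informative. With standard normal noises, the part of $\varphi_k$ driven by $(w_{k-1},r_k)$ is $(w_{k-1},\,r_k+T_1w_{k-1,1})$. In case (a) we have $|T_1|\le2$, so $\mathbb E[\varphi_k\varphi_k^{\rm T}]\succeq I/9$ in every dimension.

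Let $\sigma^*$ be the supremum, over instruments with $d+s$ components, of the infimum of $\sigma$ over stationary loops of gain at most $M$. Theorems 2 and 3 give the main result.

**Corollary 1.** *For the delay line and fixed $M\ge2$, there is a constant $C_M$ such that*
$$c\Big(\frac{d_x}{s+1}+\sqrt{d_x}\Big)-C\;\le\;\log\frac1{\sigma^*}\;\le\;C_M\bigg(\frac{d_x}{s+1}+\sqrt{d_x\log\Big(2+\frac{d_x}{s+1}\Big)}\bigg).$$
*If $s$ is also fixed and the supremum is restricted to feedback-proof instruments, then*
$$\log\frac1{\sigma^*}=\frac{d_x\log M}{s+1}+O(\sqrt{d_x}).$$

The two general bounds have the same order when $s+1\le\sqrt{d_x/\log d_x}$ or $s\ge d_x$. In between they differ by at most a factor of order $\sqrt{\log d_x}$, a gap that we do not close. Among feedback-proof instruments, one extra component reduces the worst-case factor $\sigma^{-2}$ from $M^{2d_x}$ to $M^{d_x}$, up to subexponential terms.

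### 5.3. Finite Sample Size of the Regions

We now drop stationarity. Let $\omega^2$ bound all $\mathbb E\|w_k\|^2$ and $\mathbb E\|\eta_k\|^2$. Put $g_k\doteq f_k-F_0x_k$, and define the bounded energy event
$$\mathcal A\doteq\Big\{\sum_{k=-\nu}^{n-1}\|g_k\|^2\le\tfrac12nd_uM^2\Big\}.$$

**Theorem 4.** *Assume A1–A3 and use the instrument (5), so that $\ell=(\nu+s+1)d_u$. Then $\mathbb P(\Theta^*\in\Upsilon_n)=1-q/m$. If $\delta\in(0,1)$ and*
$$n\ge C\,m\,\ell^3(M^2+\omega^2)\,e^{2\Gamma}\,\delta^{-1}\log(2n/\delta),\tag{7}$$
*then on $\mathcal A$, apart from an event of probability at most $\delta$,*
$$\sup_{\Theta\in\Upsilon_n}\|\Theta-\Theta^*\|_{\rm F}\le C\,\|J\|\,e^{\Gamma}\,\omega\sqrt{\frac{m\ell}{n\delta}}.$$

The proof is in Appendix D. The polynomial factors have not been optimized. The algorithm does not use $M$, $\omega$, $F_0$ or $J$, and $V_n$ need not converge. For fixed $M$ and $d_u$, doubling the number of delays reduces $e^{2\Gamma}$ from $e^{O(\nu)}$ to $e^{O(\sqrt\nu)}$.

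## 6. An LQR Example

The experiments of [3] use $u_k=\varepsilon Kx_k+(1-\varepsilon)r_k$ with an LQR gain $K$. Their direct instrument is $(\bar x_k,r_k)$, where $\bar x_{k+1}=\hat A\bar x_k+\hat Br_k$. We show that its strength can vanish even when $(\hat A,\hat B)=(A,B)$. Let
$$A=\begin{bmatrix}0&-20&0\\0&0&0\\1&1&1/2\end{bmatrix},\qquad B=I,\qquad\Sigma=\operatorname{diag}(399,798,1),$$
and put $\Omega\doteq(I+\Sigma)^{-1}$. With $y=(1,1,1/2)^{\rm T}$,
$$Q\doteq\Sigma-A^{\rm T}(I-\Omega)A=\operatorname{diag}(399,399,1)-\tfrac12yy^{\rm T}\succ0.$$
Thus $\Sigma$ solves the Riccati equation for the stage cost $x^{\rm T}Qx+\|u\|^2$, and $K=-(I-\Omega)A$ is the infinite-horizon optimal gain. The matrix $A+\varepsilon K$ has eigenvalues $0,0,1/2-\varepsilon/4$, so it is stable for all $\varepsilon\in[0,1]$.

Replacing $u_k$ by $u_k-\varepsilon Kx_k$ in the regressor shows that $\det V=(1-\varepsilon)^6\det X_\varepsilon$, where $X_\varepsilon$ is the unique solution of
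$$X_\varepsilon=I+AX_\varepsilon(A+\varepsilon K)^{\rm T}.$$
We have $X_0\succeq I$, while substitution verifies
$$X_1=\begin{bmatrix}2&0&-10\\0&1&0\\-1/20&0&-1/70\end{bmatrix},\qquad\det X_1=-\frac{37}{70}.$$
By continuity, $\sigma=0$ for some $\varepsilon\in(0,1)$. The sign change persists under small perturbations of the plant. In the coordinates $Q^{1/2}x$, the cost becomes $\|x\|^2+\|u\|^2$, the default choice in [3].

## 7. Conclusions

The rank assumption behind MIV-SPS can fail under LQR-based feedback, but suitable instruments enforce it for all causal controllers at once. Their number determines what can be guaranteed: the worst-case strength is exponentially small in the state dimension without surplus instruments, and stretched-exponentially small with enough of them. Delayed references are nearly minimax, and they give exact confidence regions whose size is bounded uniformly over controllers of bounded energy.

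The logarithmic gap in Corollary 1 and the optimal dependence on the number of inputs remain open.

## Appendix A. Proof of Theorem 1 (Feedback-Proof Instruments)

*Sufficiency.* Let $\theta\ne0$. By (2), $\theta^{\rm T}\varphi_0$ equals $\sum_ja_j^{\rm T}v_{-j}$ plus a linear function of the noises, where the $a_j\in\mathcal H_j$ are not all zero. Take the smallest $j$ with $a_j\ne0$, and let $\xi$ satisfy (4) for $h=a_j$.

By A2, $\theta^{\rm T}\varphi_0-a_j^{\rm T}r_{-j}$ is a function of the noises and of $(r_i)_{i<-j}$. As the noises are independent of the references, the first condition of (4) makes this variable orthogonal to $\xi$. Hence
$$\mathbb E[\xi\,\theta^{\rm T}\varphi_0]=\mathbb E[\xi\,a_j^{\rm T}r_{-j}]\ne0,$$
so $V\theta\ne0$.

*Necessity.* Suppose that (4) has no solution for some $j$ and some unit vector $h\in\mathcal H_j$. Let $\mathsf E$ denote conditional expectation given $(r_i)_{i<-j}$. The functional $\xi\mapsto\mathbb E[\xi h^{\rm T}r_{-j}]$ on $\mathcal L$ vanishes on the kernel of $\mathsf E$, so it factors through the finite-dimensional space $\mathsf E\mathcal L$. Thus some $\zeta\in\mathsf E\mathcal L$ satisfies
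$$\mathbb E[\xi\,h^{\rm T}r_{-j}]=\mathbb E[(\mathsf E\xi)\zeta]=\mathbb E[\xi\zeta]\qquad\text{for all }\xi\in\mathcal L.$$

Let $\zeta_k$ be the time shifts of $\zeta$, indexed so that $\zeta_{-j}=\zeta$. Then $\zeta_k$ is $\mathcal F_{k-1}$-measurable. The feedback $f_k=F_0x_k-h\zeta_k$ defines a stationary loop, because $A+BF_0$ is nilpotent. In this loop, $h^{\rm T}v_{-j}=h^{\rm T}r_{-j}-\zeta$ is orthogonal to $\mathcal L$, and so are the components of $\eta_0$. By (2), $\sigma=0$. ∎

## Appendix B. Proof of Theorem 2 (Guaranteed Strength)

**Lemma 1.** *Let $T$ be a $d_u\times d_u$ power series satisfying $T(0)=I$ and (3). Then every row vector polynomial $a$ of degree at most $\nu$ satisfies*
$$\|a\|_2\le e^{\Gamma}\,\|[aT]_{\nu+s}\|_2.$$
*For fixed $s$ and $L$, the exponent may be replaced by $\nu L/(s+1)+O(\sqrt\nu)$.*

*Proof.* After truncation, we may assume that $T$ is a polynomial. Write $y\doteq[aT]_{\nu+s}$ and $\tau\doteq\det T$.

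By the inequality of arithmetic and geometric means and the concavity of the logarithm, $\log|\tau|$ has mean at most $L$ on the unit circle. Likewise, $\frac12\log\det(I+T^*T)$ has mean at most $\frac{d_u}2\log(1+M^2)\le2L$. The latter function dominates both $\log^+|\tau|$ and $\log^+\|\operatorname{adj}T\|$.

*Removing the zeros.* Fix $t\ge L/(s+1)$ and $\alpha>0$. Let $z_1,\dots,z_K$ be the zeros of $\tau$ in $|z|<e^{-t}$, with multiplicity. Jensen's formula gives $\sum_i\log(1/|z_i|)\le L$. Therefore $K<L/t$, and in particular $K\le s$.

Let $b$ be the Blaschke product with these zeros, and put $U\doteq\tau/b$. Then $|U|=|\tau|$ on the unit circle and $|U(0)|\ge1$. By subharmonicity, $\log^+|U|$ and $\log^+\|\operatorname{adj}T\|$ have mean at most $2L$ on every smaller concentric circle.

In $|z|<e^{-t}$, the function $\log|U|$ is harmonic and its circular means are nonnegative. Hence the subharmonic function $\log^+(1/|U|)$ also has circular means at most $2L$ there. At relative radius $e^{-\alpha}$, the Poisson kernel is at most $\coth(\alpha/2)$. Consequently,
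$$\|\operatorname{adj}T(z)\|/|U(z)|\le e^{4L\coth(\alpha/2)}\qquad\text{for }|z|=e^{-t-\alpha}.$$

*Using the surplus coefficients.* If $K\ge1$, let $k\doteq\lfloor s/K\rfloor$ and $D(z)\doteq\prod_i(z^k-z_i^k)$. If $K=0$, let $D=1$ and omit the terms containing $K$ below. Then $\deg D\le s$, and $|D|\ge(1-e^{-kt})^K$ on the unit circle. Also, $D/b$ is analytic in the unit disc and bounded by $2^K$. Hence
$$G\doteq DT^{-1}=(D/b)\operatorname{adj}(T)/U$$
is analytic in $|z|<e^{-t}$.

Now $aD=(aT)G=yG+O(z^{\nu+s+1})$ and $\deg(aD)\le\nu+s$. Therefore $aD=[yG]_{\nu+s}$. Parseval's identity on the circle $|z|=e^{-t-\alpha}$ gives
$$\|aD\|_2\le e^{(\nu+s)(t+\alpha)}\,2^Ke^{4L\coth(\alpha/2)}\,\|y\|_2.$$
Thus the claimed inequality holds with the exponent
$$(\nu+s)(t+\alpha)+4L\coth\frac\alpha2+K\log\frac2{1-e^{-kt}}.\tag{8}$$

*Choosing the parameters.* Set $\alpha=2\sqrt{L/\nu}$ and use $\coth x\le1+1/x$. For fixed $s$ and $L$, the choice $t=L/(s+1)$ makes the last term of (8) bounded, which proves the second claim.

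For the first claim, suppose initially that $s\le\nu$. Put
$$\lambda\doteq\log\Big(2+\frac{\nu}{s+1}\Big),\qquad t=\frac{L}{s+1}+\sqrt{\frac{L\lambda}{\nu}}.$$
Then $K\le\sqrt{\nu L/\lambda}$. Since $k\ge(s+1)/(2K)$ and $\lambda\ge\log 2$,
$$kt\ge\frac{(s+1)t^2}{2L}\ge\frac{s+1}{3\nu}.$$
As $1/(1-e^{-x})\le1+1/x$, the logarithm in (8) is at most $\log(2+6\nu/(s+1))\le3\lambda$. Hence (8) is at most
$$\frac{2\nu L}{s+1}+(5\sqrt\lambda+8)\sqrt{\nu L}+4L\le\Gamma.$$

For $s>\nu$, apply this estimate with $s=\nu$, since $\|y\|_2$ increases with $s$. It gives the exponent $(5\sqrt{\log3}+8)\sqrt{\nu L}+6L$. This is at most $\Gamma$ because $5\sqrt{\log3}+8<16\sqrt{\log2}$. ∎

*Proof of Theorem 2.* Here $P=I$. Split $\theta\in\mathbb R^d$ into blocks $\theta_j$ as in (2), and put
$$a(z)\doteq\sum_{j=0}^\nu(H_j\theta_j)^{\rm T}z^j,\qquad\text{so that }\|a\|_2=\|\theta\|.\tag{9}$$
We have $\mathbb E[v_{-j}r_{-i}^{\rm T}]=T_{i-j}$, interpreted as zero for $i<j$. Hence $VJ^{\rm T}\theta$ is the coefficient vector of $[aT]_{\nu+s}$. By Lemma 1,
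$$\|VJ^{\rm T}\theta\|\ge e^{-\Gamma}\|\theta\|\ge e^{-\Gamma}\|J^{\rm T}\theta\|/\|J\|.$$
The same argument applies with the second exponent of the lemma. ∎

## Appendix C. Proof of Theorem 3 (Limits of Arbitrary Instruments)

The next lemma is a local statement in the spirit of the Jentzsch–Szegő and Erdős–Turán theorems on zeros of polynomials.

**Lemma 2.** *There is an absolute constant $\beta\in(0,1)$ with the following property. Let $\phi$ be subharmonic in $|y|<2$, with*
$$\phi(y)\le\max(\operatorname{Re}y,0)+\beta,\qquad\phi(-1)\ge-\beta,\qquad\phi(1)\ge1-\beta.$$
*Then its Riesz measure $\Delta\phi/2\pi$ gives mass at least $\beta$ to $|y|<1$.*

*Proof.* Otherwise there are counterexamples $\phi_j$ with $\beta_j\to0$. We use the following compactness theorem [16, Theorem 4.1.9]. A sequence of subharmonic functions on a domain that is locally uniformly bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function $\phi$. In the second case, $\limsup\phi_j\le\phi$ pointwise along the subsequence.

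The values at $\pm1$ exclude the first case. The limit satisfies $\phi(y)\le\max(\operatorname{Re}y,0)$, with equality at $\pm1$. By the maximum principle, equality holds on both open half-discs. The Riesz measure of $\phi$ therefore gives mass $1/\pi$ to the unit disc. This contradicts the convergence of $\Delta\phi_j$ to $\Delta\phi$ in the sense of distributions. ∎

*Proof of Theorem 3.* Write $N\doteq d_x$. Identify a real power series $g$ with the random variable $\sum_jg_jr_{-j}$; this identification is an isometry. In the loop (6), the noise part of $\varphi_0$ is orthogonal to $\mathcal L$. Hence
$$\sigma=\min_a\frac{\|\Pi(aT)\|_{L^2}}{\|a\|_2},\tag{10}$$
where $a$ ranges over the nonzero real polynomials of degree at most $N$.

**Part (a), the floor.** Put $\vartheta_0\doteq2/\sqrt N$. Let $T$ be the outer function whose modulus at $e^{i\vartheta}$ is $2^{1-\pi/\vartheta_0}$ for $|\vartheta|\le\vartheta_0$, and $2$ elsewhere. Its log-modulus is even and has mean zero, so $T$ has real coefficients and $T(0)=1$. On the arc, $|T|\le2e^{-\sqrt N}$.

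With $\mathsf C_N$ the Chebyshev polynomial, take the Dolph–Chebyshev window
$$a(e^{i\vartheta})=e^{iN\vartheta/2}\,\mathsf C_N\Big(\frac{\cos(\vartheta/2)}{\cos(\vartheta_0/2)}\Big).$$
This is a real polynomial of degree $N$, with modulus at most one off the arc. Since $1/\cos x\ge\cosh x$ on $[0,1]$, we have $\sqrt d\,\|a\|_2\ge a(1)\ge\cosh\sqrt N$. Also $\|aT\|_2\le2e^{-\sqrt N}\|a\|_2+2$. By (10), every instrument satisfies
$$\sigma\le6\sqrt d\,e^{-\sqrt N}.\tag{11}$$

**Part (a), dependence on $s$.** We find a function orthogonal to $\mathcal L$ and factor a small perturbation of it as $aT$.

Let $\mu$ be the even element of $\{s+1,s+2\}$. If $6\mu^2>\beta N$, then $N/(s+1)\le C\sqrt N$, and (11) suffices. Assume therefore that $6\mu^2\le\beta N$, and put
$$t\doteq\frac1{3\mu},\qquad\rho\doteq e^{-3t},\qquad\epsilon\doteq2e^{-\beta Nt}.$$
Then $t\le1/6$, $\beta Nt\ge2\mu\ge4$ and $\epsilon<1/8$.

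*Step 1: an orthogonal function.* The functions $g(z)/(1-\rho z)^\mu$, with $g$ a real polynomial of degree at most $N+\mu$, form a space of dimension $N+\mu+1>\ell$. It therefore contains some $R\perp\mathcal L$ with $\|R\|_\infty=1/2$. Define
$$\tilde R(z)\doteq R(z)\pm\epsilon\pm\epsilon z^N,$$
taking the signs of $R(e^{-t})$ and $R(e^t)$, respectively, with an arbitrary sign at a zero value. Then $\tilde R$ belongs to the same space, and $1/4\le\|\tilde R\|_\infty\le1$. As $e^{-Nt}\le1/2$,
$$|\tilde R(e^{-t})|\ge e^{-\beta Nt},\qquad|\tilde R(e^t)|\ge e^{(1-\beta)Nt}.\tag{12}$$

*Step 2: zeros near one.* The function $z^{-N}\tilde R(z)(1-\rho z)^\mu/(z-\rho)^\mu$ is analytic for $|z|\ge1$, including infinity. By the maximum principle, it is bounded by one there. For $z=e^{ty}$ with $|y|<2$,
$$\Big|\frac{z-\rho}{1-\rho z}\Big|\le\frac{e^{-3t}(e^{5t}-1)}{1-e^{-t}}\le5e^{2t}<e^2.$$
Thus $|\tilde R(z)|\le e^{2\mu}\max(|z|,1)^N$ at these points.

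Together with (12), this shows that $\phi(y)\doteq(Nt)^{-1}\log|\tilde R(e^{ty})|$ satisfies the hypotheses of Lemma 2. Hence $\tilde R$ has at least $\beta Nt\ge\mu$ zeros of the form $e^{ty}$ with $|y|<1$, counted with multiplicity. As $\mu$ is even, we can select exactly $\mu$ of them forming a multiset closed under conjugation. Denote their reciprocals by $\zeta_1,\dots,\zeta_\mu$.

*Step 3: the controller.* Define
$$T(z)\doteq\prod_{i=1}^\mu\frac{1-\zeta_iz}{1-\rho z}.$$
This function has real coefficients and $T(0)=1$. For $|z|=1$ and each selected $\zeta$,
$$|(1-\zeta z)(1-\bar\zeta z)|\le|1-z\operatorname{Re}\zeta|^2+(\operatorname{Im}\zeta)^2=\operatorname{Re}\zeta\,|1-z|^2+|1-\zeta|^2.$$
Here $\operatorname{Re}\zeta\le e^t$ and $|1-\zeta|\le e^t-1\le e^t(1-\rho)$. Since $|1-\rho z|^2=\rho|1-z|^2+(1-\rho)^2$, the right-hand side is at most $e^{4t}|1-\rho z|^2$. Multiplying over $i$ gives $|T(z)|^2\le e^{4t\mu}$. Hence $\|T\|_\infty\le e^{2/3}<2$.

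*Step 4: the weak direction.* By construction, $a\doteq\tilde R/T$ is a real polynomial of degree at most $N$, and
$$\sqrt d\,\|a\|_2\ge\|a\|_\infty\ge\tfrac12\|\tilde R\|_\infty\ge\tfrac18.$$
On the other hand, $\|\Pi(aT)\|_{L^2}\le\|\tilde R-R\|_2=\sqrt2\,\epsilon$. By (10) and $\mu\le2(s+1)$,
$$\sigma\le24\sqrt d\,\exp\Big(-\frac{\beta N}{6(s+1)}\Big).\tag{13}$$
Choose whichever controller gives the smaller of (11) and (13). That bound is at most their geometric mean, and the factor $\sqrt d$ is absorbed by decreasing $c$. This proves (a).

**Part (b).** Here $|T|=M$ on the unit circle, so the gain is $M$ and $\sigma\le M$. We may therefore assume that $k\doteq\lfloor d/(s+1)\rfloor\ge1$.

Theorem 1 provides $\xi_0,\dots,\xi_N\in\mathcal L$ with $\mathbb E[\xi_jr_{-j}]\ne0$ and $\mathbb E[\xi_jr_{-i}]=0$ for $i>j$. These $d$ variables are linearly independent and orthogonal to every series that starts above degree $N$.

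For a real polynomial $y$ of degree at most $s$, put $a\doteq[y/T]_N$. Then $aT-y$ starts above degree $N$, so its orthogonality to $\mathcal L$ imposes at most $s$ linear conditions on $y$. Choose a nonzero solution. Then $\|\Pi(aT)\|_{L^2}\le\|y\|_2$. Finally,
$$\frac1{T(z)}=1+(1-M^{-2})\sum_{j\ge1}M^jz^{j(s+1)}.$$
The coefficients of $a$ of degrees $(k-1)(s+1),\dots,k(s+1)-1$ therefore give $\|a\|_2\ge\frac34M^{k-1}\|y\|_2$. As $k-1\ge d/(s+1)-2$, the claim follows from (10). ∎

## Appendix D. Proof of Theorem 4 (Finite Sample Size)

Exactness follows as in [3]. Given $\Psi$, the matrices $\Lambda_iW$, $0\le i<m$, are exchangeable by A1. The rank of $\|S_0(\Theta^*)\|_{\rm F}$ is therefore uniform, whatever the value of $\ell$.

For the size bound, we apply Lemma 1 along each sample path. Define
$$\hat T_0\doteq I,\qquad\hat T_i\doteq\frac1n\sum_{k=0}^{n-1}g_kr_{k-i}^{\rm T}\quad(1\le i\le\nu+s),$$
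and let $\hat T_i\doteq0$ for all other $i$. Let $\mathcal T$ be the matrix that maps $\theta$ to the coefficient vector of $[a\hat T]_{\nu+s}$, with $a$ as in (9). Also put $Q_i\doteq\Psi^{\rm T}\Lambda_i\Phi/n$ and $Z_i\doteq\Psi^{\rm T}\Lambda_iW/n$.

Write $\chi\doteq\log(2n/\delta)$. Let $\mathcal B$ be the event that $\|r_k\|^2\le Cd_u\chi$ for all $-2\nu-s\le k<n$. By (7), there are at most $3n$ such indices, so Gaussian tail bounds give $\mathbb P(\mathcal B)\ge1-\delta/3$.

*Error terms.* The summands in each entry of $P_n-I$ are uncorrelated, so $\mathbb E\|P_n-I\|_{\rm F}^2\le2\ell^2/n$. Since $\mathbb E[\psi_k^{\rm T}\psi_{k'}]=0$ for $k\ne k'$, independence gives
$$\mathbb E\|Z_i\|_{\rm F}^2\le\frac{\ell\omega^2}n,\qquad\mathbb E\Big\|\frac1n\sum_{k=0}^{n-1}\psi_k\eta_k^{\rm T}\Big\|_{\rm F}^2\le\frac{\ell\omega^2}n.$$

Recall that $v_k=r_k+g_k$. For $0\le j\le\nu$ and $0\le i\le\nu+s$, the difference
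$$\frac1n\sum_{k=0}^{n-1}v_{k-j}r_{k-i}^{\rm T}-\hat T_{i-j}$$
is a block of $P_n-I$ plus one of the following remainders.

- If $i\le j$, the remainder is $\frac1n\sum_kg_{k-j}r_{k-i}^{\rm T}$. In this sum, replace $g_k$ by zero from the first time its running energy exceeds the budget in $\mathcal A$. This preserves $\mathcal F_{k-1}$-measurability and changes nothing on $\mathcal A$. The summands become martingale differences, so the mean squared Frobenius norm is at most $d_u^2M^2/n$.
- If $i>j$, the remainder consists of $2j$ boundary terms $\pm g_kr_{k-i+j}^{\rm T}/n$. By the Cauchy–Schwarz inequality, its squared Frobenius norm on $\mathcal A\cap\mathcal B$ is at most $C\nu d_u^2M^2\chi/n$.

For $i\ge1$, averaging over the signs gives
$$\mathbb E\big[\|Q_iJ^{\rm T}\|_{\rm F}^2\,\big|\,r,w\big]=\frac1{n^2}\sum_{k=0}^{n-1}\|\psi_k\|^2\|J\varphi_k\|^2.$$
On $\mathcal B$ we have $\|\psi_k\|^2\le C\ell\chi$, and (2) gives $\mathbb E[\mathbf 1_{\mathcal A}\sum_k\|J\varphi_k\|^2]\le Cn(\ell M^2+\omega^2)$.

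Summing over the blocks shows that each of the matrices $X=P_n-I$, $X=V_nJ^{\rm T}-\mathcal T$ and $X=Q_iJ^{\rm T}$, $i\ge1$, satisfies
$$\mathbb E\big[\mathbf 1_{\mathcal A\cap\mathcal B}\|X\|_{\rm F}^2\big]\le C\ell^3(M^2+\omega^2)\chi/n.$$
Now apply Markov's inequality, a union bound and (7). On $\mathcal A$, apart from an event of probability at most $\delta$, all these matrices have norm at most $e^{-\Gamma}/8$, and
$$\max_{0\le i<m}\|Z_i\|_{\rm F}^2\le\frac{3m\ell\omega^2}{n\delta}.\tag{14}$$

*Pathwise strength.* On this event,
$$\sum_i\|\hat T_i\|_{\rm F}^2\le d_u+\|P_n\|\,\frac1n\sum_{k=0}^{n-1}\|g_k\|^2\le d_u+\tfrac34d_uM^2\le d_uM^2.$$
Lemma 1 gives $\sigma_{\min}(\mathcal T)\ge e^{-\Gamma}$, and hence $\sigma_{\min}(V_nJ^{\rm T})\ge\frac78e^{-\Gamma}$.

*The region.* Let $\Theta\in\Upsilon_n$, and write $\Theta^*-\Theta=J^{\rm T}\Delta$. Since $q\ge1$, some $i\ge1$ satisfies $\|S_0(\Theta)\|_{\rm F}\le\|S_i(\Theta)\|_{\rm F}$. As $\|P_n-I\|\le1/2$, it follows that
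$$\|V_nJ^{\rm T}\Delta+Z_0\|_{\rm F}\le2\,\|Q_iJ^{\rm T}\Delta+Z_i\|_{\rm F}.$$
Therefore $\frac58e^{-\Gamma}\|\Delta\|_{\rm F}\le3\max_i\|Z_i\|_{\rm F}$. Combining this with (14) and $\|\Theta-\Theta^*\|_{\rm F}\le\|J\|\,\|\Delta\|_{\rm F}$ proves the theorem. ∎
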